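# How Small Can an Approximate Semidefinite Representation of a Second-order Cone Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arrow-head matrix describes the Lorentz cone in $\mathbb R^{n+1}$ by a linear matrix inequality of order $n+1$. Li and Shu showed that an exact description needs order $n$, or $\lceil 2\sqrt{n-1}\rceil$ if auxiliary variables are allowed. We study how much can be saved when the cone may widen by a factor $\gamma$. Without auxiliary variables, the order is at least $D-\sqrt{3D\log(2D)}$ whenever $D=n(1-\sqrt{1-\gamma^{-2}})\ge1$. As $n\to\infty$, this bound is asymptotically attained if $\gamma\to1$, and also if $\gamma\to\infty$ with $\gamma=o(n^{1/4})$, where the least order is $(1+o(1))n/(2\gamma^2)$. An explicit block arrow-head matrix has order $n/\gamma^2+O(n/\log n)$, so every fixed tolerance saves a fixed fraction of the order. With auxiliary variables, the least order is $(2-o(1))\sqrt n$ whenever $\gamma\to1$, however slowly. Both least orders are additive over products of cones.

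**Keywords.** Second-order conic optimization; Semidefinite representation; Arrow-head matrix; Approximation; Lower bound.

**2020 Mathematics Subject Classification.** 90C22, 90C25, 52A21, 46B07.

## 1. Introduction

A second-order conic optimization (SOCO) problem becomes a semidefinite optimization (SDO) problem once each Lorentz cone is described by a linear matrix inequality. Sim and Zhao [16] related the solutions of the two problems when the arrow-head matrix is used on the dual side. Sampourmahani, Mohammadisiahroudi and Terlaky [14] treated both sides, placed all the cones in one semidefinite block, and mapped the optimal partition. In these works a cone in $\mathbb R^{n+1}$ contributes $n+1$ to the order of the matrix variable. This paper asks how far that order can be reduced.

For exact descriptions the answer is known. Kummer [9] proved that order $n/2$ is necessary without auxiliary variables. Li and Shu [10] recently showed that the least order is $n$, and that it is $\lceil2\sqrt{n-1}\rceil$ with auxiliary variables. Their proofs count the dimension of a set of extreme points. That count says nothing quantitative about approximations, since a polytope can be arbitrarily close to a ball.

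We allow the cone to widen by a factor $\gamma$. For polyhedral descriptions with auxiliary variables and small $\varepsilon=\gamma-1$, Ben-Tal and Nemirovski [1] determined the size $\Theta(n\log(1/\varepsilon))$. For matrix inequalities without auxiliary variables, the question concerns nearly Euclidean subspaces of matrices. Gaussian methods [5, 6, 7] answer it up to constant factors, but such estimates cannot tell whether the arrow-head order can be reduced at a small tolerance. With auxiliary variables, comparing dimensions gives only about $\sqrt{2n}$.

We prove lower bounds with the correct leading constants in the regimes stated in the abstract. Without auxiliary variables, a single inequality (Theorem 3.1) extends the bound of [10] from $\gamma=1$ to $\gamma\le1+1/(11n^3)$, and also gives the sharp constant $1/2$ for large $\gamma$. A construction (Theorem 3.3) shows that order $(1-o(1))n$ is necessary only when $\gamma\to1$. With auxiliary variables, Theorem 4.1 shows that the constant $2$ of [10] is stable, uniformly in the dimension. For fixed $\gamma>1$ we do not determine the leading constant. Without auxiliary variables we bound it within a factor smaller than two.

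We write $\mathbb S^d$ for the real symmetric matrices of order $d$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The unit ball and unit sphere of $\mathbb R^n$ are $B^n$ and $\partial B^n$. Logarithms are natural unless a base is shown, and $n\ge2$ throughout.

Section 2 defines approximate representations. Sections 3 and 4 treat them without and with auxiliary variables. Section 5 passes to several cones, and Section 6 concludes. The two longer proofs are in the appendices.

## 2. Preliminaries

For $\gamma\ge1$, let
$$\mathcal L_\gamma=\{\bar s=(s_0;s)\in\mathbb R\times\mathbb R^n:\ \|s\|\le\gamma s_0\},$$
so that $\mathcal L=\mathcal L_1$ is the Lorentz cone. Consider the SOCO pair
$$\min\{c^T\bar x:\ a_i^T\bar x=b_i\ \forall i,\ \bar x\in\mathcal L\},\qquad \max\Big\{b^Ty:\ \sum_i y_ia_i+\bar s=c,\ \bar s\in\mathcal L\Big\}.$$
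Any linear map $\Phi:\mathbb R^{n+1}\to\mathbb S^d$ produces an SDO pair
$$\min\{\operatorname{Tr}(\Phi(c)X):\ \operatorname{Tr}(\Phi(a_i)X)=b_i\ \forall i,\ X\succeq0\},$$
$$\max\Big\{b^Ty:\ \sum_i y_i\Phi(a_i)+S=\Phi(c),\ S\succeq0\Big\}.$$
The last problem is the SOCO dual with $\mathcal L$ replaced by $\{\bar s:\Phi(\bar s)\succeq0\}$. The dual-side model of [14] is the case $\Phi=\operatorname{Arw}$. Its primal-side model imposes the same matrix inequality on $\bar x$.

**Definition 2.1.** Let $\Phi$ and $\Psi$ be linear maps into $\mathbb S^d$, and put
$$\mathcal K=\{\bar s:\ \Phi(\bar s)+\Psi(w)\succeq0\text{ for some }w\}.\tag{2.1}$$
This is a *$\gamma$-representation of order $d$* if $\mathcal L\subseteq\mathcal K\subseteq\mathcal L_\gamma$. It is *direct* if there is no auxiliary variable $w$. We write $d(n,\gamma)$ for the least order of a direct $\gamma$-representation, and $\hat d(n,\gamma)$ for the least order of any $\gamma$-representation.

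Both quantities are nonincreasing in $\gamma$. The descriptions of the ball in [10], after homogenization, give
$$d(n,\gamma)\le n,\qquad \hat d(n,\gamma)\le\lceil2\sqrt{n-1}\rceil.\tag{2.2}$$

We need a standard facial reduction step.

**Lemma 2.2.** *Suppose that the cone (2.1) has nonempty interior. Let $R$ be the range of a feasible matrix $\Phi(\bar s)+\Psi(w)$ of maximal rank. Then $\mathcal K$ has a strictly feasible description (2.1) of order $\dim R$, which is direct if the given one is.*

*Proof.* Let $W$ be the span of the feasible pairs $(\bar s,w)$. Every matrix arising from $W$ has its range in $R$. Since $W$ projects onto the whole $\bar s$-space, it can be parametrized linearly by $\bar s$ and by the vectors $w$ with $(0,w)\in W$. Use this parametrization and restrict the matrices to $R$. $\square$

In a strictly feasible direct $\gamma$-representation we have $\Phi(1;0)\succ0$, because $(1;0)$ is interior to $\mathcal K$. After a congruence, $\Phi(s_0;s)=s_0I-H(s)$ with $H$ linear. Hence $d(n,\gamma)$ is the least $d$ for which some linear map $H:\mathbb R^n\to\mathbb S^d$ satisfies, with $t=1/\gamma$,
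$$t\le\lambda_{\max}(H(x))\le1\qquad\text{for all }x\in\partial B^n.\tag{2.3}$$

Our constructions are *block arrow-head matrices*
$$\Phi(s_0;s)=\begin{pmatrix}s_0I_k&M(s)^T\\ M(s)&s_0I_p\end{pmatrix},\tag{2.4}$$
where $M:\mathbb R^n\to\mathbb R^{p\times k}$ is linear. The usual arrow-head matrix has $k=1$ and $M(s)=s$. The matrix (2.4) is a direct $\gamma$-representation exactly when
$$\|s\|/\gamma\le\|M(s)\|\le\|s\|\qquad\text{for all }s.\tag{2.5}$$

**Example 2.3.** Let $4$ divide $n$, split $s$ into four blocks $s^1,\dots,s^4$ of equal length, and set
$$M(s)=\begin{pmatrix}s^1&-s^2&-s^3&-s^4\\ s^2&s^1&-s^4&s^3\\ s^3&s^4&s^1&-s^2\end{pmatrix}.$$
Appending the block row $(s^4,-s^3,s^2,s^1)$ gives four orthogonal columns of length $\|s\|$, so $\|M(s)\|\le\|s\|$. Also $\|M(s)\|^2\ge\|M(s)\|_F^2/4=\frac34\|s\|^2$. Thus order $3n/4+4$ suffices for $\gamma=2/\sqrt3<1.16$.

## 3. Representations without Auxiliary Variables

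### 3.1. Lower Bound

The following inequality comes from estimating the tail of $v^TH(x)v$, for random unit vectors $x$ and $v$, in two ways. For fixed $v$ the tail decays at a rate governed by $n$. For fixed $x$ it cannot decay faster than a rate governed by $d$.

**Theorem 3.1.** *Let $0<t\le1$, and let the linear map $H:\mathbb R^n\to\mathbb S^d$ satisfy (2.3). Then, for all $0\le a<b<t$,*
$$\left(\frac{1-a^2}{1-b^2}\right)^{n-1}\le\ 2d\left(\frac{t-a}{t-b}\right)^{d-1}.\tag{3.1}$$

*Proof.* See Appendix A. $\square$

Two choices of $a$ and $b$ give the main lower bounds.

**Theorem 3.2.**

1. *If $1\le\gamma\le1+1/(11n^3)$, then $d(n,\gamma)=n$.*
2. *If $\gamma\ge1$ and $D=n\big(1-\sqrt{1-\gamma^{-2}}\big)\ge1$, then*
$$d(n,\gamma)\ge D-\sqrt{3D\log(2D)}.$$

*Proof.* Write $d=d(n,\gamma)$.

For part 1, put $\varepsilon=1/(11n^3)$ and $\Lambda=1/(n^2\varepsilon)=11n$. Since $1/\gamma\ge1-\varepsilon$, we may apply (3.1) with $t=1-\varepsilon$, $a=1-1/n$ and $b=1-n\varepsilon$. Then
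$$\frac{1-a^2}{1-b^2}\ge\Lambda\Big(1-\frac1{2n}\Big),\qquad\frac{t-a}{t-b}\le\Lambda\,\frac n{n-1}.$$
If $d\le n-1$, then (3.1) gives $\frac12\Lambda^{n-1}\le2en\,\Lambda^{n-2}$. This says $11n\le4en$, which is false. Together with (2.2), this proves part 1.

For part 2, we may assume $\gamma>1$ and $d\le D$. Put $t=1/\gamma$ and $\sigma=\sqrt{1-t^2}$. For $0<\eta\le1$, choose
$$b=\frac t{1+\sigma},\qquad a=(1-\eta\sigma)b.$$
Then $b^2=(1-\sigma)/(1+\sigma)$, and therefore
$$\frac{t-a}{t-b}=1+\eta,\qquad\frac{1-a^2}{1-b^2}=1+\eta\beta,\qquad\text{where }\beta=(1-\sigma)\Big(1-\frac{\eta\sigma}2\Big)\in(0,1).$$
By concavity, $\log(1+\eta\beta)\ge\beta\log(1+\eta)$ and $\log(1+\eta)\ge2\eta/3$. Taking logarithms in (3.1) yields
$$d\ \ge\ 1+(n-1)\beta-\frac{3\log(2d)}{2\eta}\ \ge\ D-\frac{\eta D}2-\frac{3\log(2D)}{2\eta}.$$
Take $\eta=\sqrt{3\log(2D)/D}$. If this number exceeds $1$, the claimed bound is negative and there is nothing to prove. $\square$

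### 3.2. Block Arrow-head Mapping

Example 2.3 deletes rows from a matrix with orthogonal columns. The classical Hurwitz–Radon matrices [15] let us do this with any number of columns. The point is to delete rows so that every coordinate of $s$ is lost equally often.

**Theorem 3.3.** *Let $k\ge2$ be a power of two, let $1\le j\le k$, and let $N\ge n$ be a multiple of $k2^k$. There is a block arrow-head $\sqrt{k/j}$-representation of order $k+jN/k$ in which every entry of $M(s)$ is $0$ or $\pm s_i$ for some $i$. Consequently, uniformly in $\gamma\ge1$,*
$$d(n,\gamma)\le\frac n{\gamma^2}+O\Big(\frac n{\log n}\Big).$$

*Proof.* Pad $s$ with zeros so that $s\in\mathbb R^N$. Write $k=2^m$, and let $T_1,\dots,T_k$ be the permutation matrices of the translations of the group $\mathbb F_2^m$. They are symmetric, they commute, and they square to the identity. Put
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)},\qquad U_i=T_i\otimes\Gamma_i\otimes I_{N/(k2^k)}.$$
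The $U_i$ are symmetric signed permutation matrices with $U_iU_l+U_lU_i=2\delta_{il}I$. Hence $\sum_iz_iU_i$ is orthogonal for every unit vector $z\in\mathbb R^k$.

Fix $J\subseteq\mathbb F_2^m$ with $|J|=j$. Let $P$ be the $(jN/k)\times N$ matrix that selects the coordinates whose first tensor index lies in $J$. Each element of $\mathbb F_2^m$ lies in exactly $j$ of the $k$ translates of $J$, so
$$\sum_{i=1}^kU_iP^TPU_i=jI.$$
Define $M(s)=(PU_1s,\dots,PU_ks)$. For a unit vector $z$ we have $\|M(s)z\|=\|P(\sum_iz_iU_i)s\|\le\|s\|$. Moreover,
$$\|M(s)\|^2\ge\frac1k\|M(s)\|_F^2=\frac jk\|s\|^2.$$
This is (2.5) with $\gamma=\sqrt{k/j}$.

For the last claim, let $n\ge16$. Take the largest power of two $k\le\frac12\log_2n$, put $j=\lceil k/\gamma^2\rceil$, and choose $N\le n+k\sqrt n$. The order is at most $n/\gamma^2+n/k+k\sqrt n+k$, and $k>\frac14\log_2n$. $\square$

Theorems 3.2 and 3.3, together with (2.2), give the following.

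**Corollary 3.4.** *For fixed $\gamma\ge1$ and $n\to\infty$,*
$$1-\sqrt{1-\gamma^{-2}}-o(1)\ \le\ \frac{d(n,\gamma)}n\ \le\ \gamma^{-2}+o(1).$$
*For a sequence $\gamma_n\ge1$, we have $d(n,\gamma_n)/n\to1$ if and only if $\gamma_n\to1$.*

**Remark 3.5.** For fixed $\gamma$, the coefficient $\gamma^{-2}$ is optimal among matrices (2.4) with $k=o(n)$. Let $g\in\mathbb R^n$ be standard Gaussian. By (2.5), the process $u^TM(g)z$, indexed by unit vectors $u$ and $z$, has increments of variance at most
$$(\|u-u'\|+\|z-z'\|)^2\le\frac{\|u-u'\|^2}\theta+\frac{\|z-z'\|^2}{1-\theta}\qquad(0<\theta<1).$$
The Sudakov–Fernique inequality gives $\sqrt{n-1}/\gamma\le\mathbb E\|M(g)\|\le\sqrt{p/\theta}+\sqrt{k/(1-\theta)}$. Letting $n\to\infty$ and then $\theta\to1$ shows that $p\ge(1-o(1))n/\gamma^2$.

### 3.3. Gaussian Mapping

For large $\gamma$, square blocks gain a further factor of two and match Theorem 3.2. The upper bound below follows the Gaussian approach to Euclidean sections in [6, 7].

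**Theorem 3.6.** *If $\gamma_n\to\infty$ and $\gamma_n=o(n^{1/4})$, then*
$$d(n,\gamma_n)=(1+o(1))\,\frac n{2\gamma_n^2}.$$

*Proof.* The lower bound follows from Theorem 3.2, since $D\ge n/(2\gamma_n^2)\to\infty$.

For the upper bound, let $G_1,\dots,G_n$ be independent $p\times p$ matrices with independent standard Gaussian entries, and put $M(s)=\sum_is_iG_i$. Gordon's theorem [6] states that, for any norm $\nu$ with $\nu\le L\|\cdot\|_F$,
$$\mathbb E\nu(G_1)-L\sqrt n\le\mathbb E\min_{\|s\|=1}\nu(M(s)),\qquad\mathbb E\max_{\|s\|=1}\nu(M(s))\le\mathbb E\nu(G_1)+L\sqrt n.$$

Fix $0<\eta<1$ and take $p=\lceil n/(4(1-\eta)^2\gamma_n^2)\rceil$. Then $p=o(n)$ and $n=o(p^2)$. Since $\mathbb E\|G_1\|\le2\sqrt p$ (see [3]), the spectral norm satisfies
$$\mathbb E\max_{\|s\|=1}\|M(s)\|\le\sqrt n+2\sqrt p=(1+o(1))\sqrt n.$$

The empirical distribution of the singular values of $G_1/\sqrt p$ converges in probability to the quarter-circle law on $[0,2]$, by [11]. Hence there is $\delta>0$, depending only on $\eta$, such that the mean $\nu$ of the $\lceil\delta p\rceil$ largest singular values satisfies $\mathbb E\nu(G_1)\ge(2-\eta)\sqrt p$ for large $p$. This $\nu$ is a norm with $\nu\le\|\cdot\|$ and $L\le(\delta p)^{-1/2}$. Therefore
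$$\gamma_n\,\mathbb E\min_{\|s\|=1}\|M(s)\|\ge\gamma_n\Big((2-\eta)\sqrt p-\sqrt{n/(\delta p)}\Big)\ge\frac{2-\eta-o(1)}{2-2\eta}\sqrt n.$$

For large $n$, some realization thus has $\max\|M(s)\|<\gamma_n\min\|M(s)\|$ on the unit sphere. After scaling, it satisfies (2.5). Its order is $2p$, and $\eta$ can be taken arbitrarily small. $\square$

The range of $\gamma_n$ cannot be extended to $\gamma_n\ge n^{1/4}$. Indeed, (2.3) makes $H$ injective, so $d(d+1)/2\ge n$ for every $\gamma$.

## 4. Representations with Auxiliary Variables

The exact bound of [10] says that $n-1\le\lfloor d^2/4\rfloor$, the largest dimension of a Grassmannian of subspaces of $\mathbb R^d$. The next theorem bounds what an approximation can add to this number.

**Theorem 4.1.** *Let $0<\varepsilon<1$. Every $(1+\varepsilon)$-representation of order $d$ satisfies*
$$n-1\le\Big\lfloor\frac{d^2}4\Big\rfloor+\frac{28\,d^2}{\log(1/\varepsilon)}.$$

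*Proof.* See Appendix B. $\square$

Letting $\varepsilon\to0$ with $n$ fixed recovers the exact bound. Since the constant is absolute, we may also let $n$ grow.

**Corollary 4.2.** *For $0<\varepsilon<1$,*
$$2\sqrt{n-1}\,\Big(1+\frac{112}{\log(1/\varepsilon)}\Big)^{-1/2}\le\hat d(n,1+\varepsilon)\le\lceil2\sqrt{n-1}\rceil.$$
*In particular, $\hat d(n,\gamma_n)=(2+o(1))\sqrt n$ for every sequence $\gamma_n\ge1$ tending to $1$.*

**Remark 4.3.** The constant $2$ does not persist for all $\gamma$. Milman and Pajor [12] proved that, for $0<\eta<1$, every convex body has a projection of a section that retains a fraction $1-\eta$ of its dimension and lies between an ellipsoid and a concentric dilate of it by a factor depending only on $\eta$. Applied to $\{X\succeq0:\operatorname{Tr}X=1\}$, this gives $\lim_{\gamma\to\infty}\limsup_{n\to\infty}\hat d(n,\gamma)/\sqrt n\le\sqrt2$.

## 5. Generalization to Multiple SOCs

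The models in [14] use one semidefinite block for all the Lorentz cones, so one might hope that the cones can share rows. They cannot. The argument adapts the additivity of positive semidefinite rank for block-diagonal matrices [4].

**Theorem 5.1.** *Let $\mathcal L^i\subset\mathbb R^{n_i+1}$ be Lorentz cones, with $n_i\ge2$ and $\gamma_i\ge1$ for $i=1,\dots,r$. The least order of a description (2.1) with*
$$\prod_i\mathcal L^i\subseteq\mathcal K\subseteq\prod_i\mathcal L^i_{\gamma_i}$$
*is $\sum_i\hat d(n_i,\gamma_i)$. For direct descriptions it is $\sum_id(n_i,\gamma_i)$.*

*Proof.* Block-diagonal matrices give the upper bounds. For the lower bounds we use induction on $r$. By Lemma 2.2, we may assume that the description has order $d$ and a strictly feasible point $z_1$. Write $\bar s=(s',s'')$, where $s'$ belongs to the first cone.

Setting $s''=0$ gives a $\gamma_1$-representation of $\mathcal L^1$. Let $z_0=(s_0',0,w_0)$ be a feasible point of it whose matrix has maximal rank, and let $R$ be the range of that matrix. By Lemma 2.2, $\mathcal L^1$ has a $\gamma_1$-representation of order $\dim R$.

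Now compress all the matrices to $R^\perp$, and regard $s'$ as auxiliary. The resulting cone of vectors $s''$ contains $\prod_{i\ge2}\mathcal L^i$. Suppose that the compression at $z=(s',s'',w)$ is positive semidefinite. For $\delta>0$, the compression at $z+\delta z_1$ is positive definite. By the Schur complement, the whole matrix at $z+\delta z_1+\tau z_0$ is positive definite for large $\tau$. Letting $\delta\to0$ shows that $s''\in\prod_{i\ge2}\mathcal L^i_{\gamma_i}$. The remaining cones thus have a description of order $d-\dim R$.

In the direct case, every $\Phi(s',0)$ has its range in $R$. The compression then does not involve $s'$, so both new descriptions are direct. The induction hypothesis completes the proof. $\square$

The bounds of Sections 3 and 4 therefore apply to general SOCO problems by summing over the cones.

## 6. Conclusion

Among representations without auxiliary variables, the arrow-head order is asymptotically optimal precisely when the tolerance tends to zero. At any fixed tolerance, a block arrow-head matrix saves a fixed fraction of the order. For $1\ll\gamma\ll n^{1/4}$, the least order is asymptotic to $n/(2\gamma^2)$. Auxiliary variables reduce the order to about $2\sqrt n$, and a vanishing tolerance does not improve this constant.

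Two questions remain open. For fixed $\gamma=1+\varepsilon$ and large $n$, the fraction saved by the best direct representation lies asymptotically between $1-(1+\varepsilon)^{-2}$ and $\sqrt{2\varepsilon}$, and we do not know its order of magnitude as $\varepsilon\to0$. We also do not know whether the rate $1/\log(1/\varepsilon)$ in Theorem 4.1 can be improved.

## Appendix A. Proof of Theorem 3.1

By (2.3), $H$ is injective, so $d\ge2$. Let $x\in\partial B^n$ and $v\in\partial B^d$ be independent and uniformly distributed, and define
$$F(u)=\Pr\{v^TH(x)v\ge u\}.$$
Since $\lambda_{\max}(H(x))\ge t>a$ for every $x$, we have $F(a)>0$.

We parametrize a hemisphere by its projection $w$ onto the equatorial ball. The surface element is then $(1-\|w\|^2)^{-1/2}dw$. In particular, a cap of $\partial B^n$ that lies in a hemisphere and projects onto a ball of radius $\rho$ has area
$$\rho^{n-1}\int_{B^{n-1}}(1-\rho^2\|w\|^2)^{-1/2}dw,\tag{A.1}$$
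and the integral increases with $\rho$.

**Step 1.** Fix $v$. Then $v^TH(x)v=\phi^Tx$ for a vector $\phi$ whose length $q$ is at most $1$, by (2.3). If $q\le b$, the event $\phi^Tx\ge b$ has probability zero. Otherwise, for $u\in\{a,b\}$, the event $\phi^Tx\ge u$ is a cap with $\rho^2=1-u^2/q^2$. By (A.1),
$$\frac{\Pr\{\phi^Tx\ge b\}}{\Pr\{\phi^Tx\ge a\}}\le\left(\frac{q^2-b^2}{q^2-a^2}\right)^{(n-1)/2}\le\left(\frac{1-b^2}{1-a^2}\right)^{(n-1)/2}.$$
Averaging over $v$ gives
$$F(b)\le\left(\frac{1-b^2}{1-a^2}\right)^{(n-1)/2}F(a).\tag{A.2}$$

**Step 2.** Fix $x$. Let $h=\lambda_{\max}(H(x))\ge t$, let $v_1$ be a corresponding unit eigenvector, and put $G=hI-H(x)\succeq0$. Write $v=\pm\sqrt{1-\|w\|^2}\,v_1+w$ with $w\perp v_1$. Then $v^TH(x)v=h-w^TGw$. The conditional probability of $v^TH(x)v\ge u$ is therefore a constant depending only on $d$ times
$$m(u)=\int_{E_u}(1-\|w\|^2)^{-1/2}dw,\qquad E_u=\{w\in B^{d-1}:\ w^TGw\le h-u\}.$$
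Put $\theta=(h-b)/(h-a)$, so that $(t-b)/(t-a)\le\theta<1$. Since $\sqrt\theta\,E_a\subseteq E_b$,
$$m(b)\ge\operatorname{vol}(E_b)\ge\theta^{(d-1)/2}\operatorname{vol}(E_a).$$

The set $E_a$ is star-shaped about the origin, and the weight $(1-\|w\|^2)^{-1/2}$ increases along rays. In polar coordinates, this shows that the mean of the weight over $E_a$ is at most its mean $\omega$ over $B^{d-1}$. Thus $m(a)\le\omega\operatorname{vol}(E_a)$.

**Step 3.** Let $V_j=\operatorname{vol}(B^j)$, with $V_0=1$. The area of $\partial B^d$ is $dV_d=2\pi V_{d-2}$, and $\omega$ is half this area divided by $V_{d-1}$. Hence
$$\omega^2=\frac{\pi d}2\cdot\frac{V_dV_{d-2}}{V_{d-1}^2}\le\frac{\pi d}2\le2d,$$
because $V_j/V_{j-1}=\int_{-1}^1(1-y^2)^{(j-1)/2}dy$ decreases in $j$. Averaging the estimates of Step 2 over $x$ gives
$$F(b)\ge\frac1{\sqrt{2d}}\left(\frac{t-b}{t-a}\right)^{(d-1)/2}F(a).$$
Comparing this with (A.2) and squaring proves (3.1). $\square$

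## Appendix B. Proof of Theorem 4.1

As in [1], we count well-separated boundary points. We replace the faces of a polyhedron by order intervals of matrices, whose volume takes over the role of the Grassmannian dimension in [10]. Step 1 is the usual slack factorization [8], and rescaling the factors before counting is an idea from [2].

Put $\kappa=\lfloor d^2/4\rfloor$. The claimed bound increases with $d$, so by Lemma 2.2 we may assume strict feasibility.

**Step 1.** For $u\in\partial B^n$, choose a feasible matrix $X_u=\Phi(1;u)+\Psi(w_u)\succeq0$. For $v\in\partial B^n$, the linear form $(1+\varepsilon)s_0-v^Ts$ is nonnegative on all feasible pairs. By strong duality, it equals $\operatorname{Tr}\big(S_v(\Phi(\bar s)+\Psi(w))\big)$ for some $S_v\succeq0$. Thus
$$\operatorname{Tr}(X_uS_v)=1+\varepsilon-u^Tv=\varepsilon+\tfrac12\|u-v\|^2.\tag{B.1}$$
This kernel has rank $n+1$, so $n+1\le d(d+1)/2$. In particular, $d\ge2$ and $n\le d^2$. The theorem follows at once if $\varepsilon>1/64$, so assume $\varepsilon\le1/64$.

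**Step 2.** Let $u_1,\dots,u_N$ be a maximal family of unit vectors with pairwise distances at least $\delta=8\sqrt\varepsilon\le1$. The caps of chordal radius $\delta$ about these points cover the sphere. Comparing a cap with a hemisphere in (A.1) shows that each has probability at most $\delta^{n-1}/2$. Hence $N/2\ge\delta^{-(n-1)}$.

Let $Q$ be the positive semidefinite square root of $\frac1N\sum_iS_{u_i}$, and let $Q^\dagger$ be its pseudoinverse. Put
$$X_i=\tfrac d3\,QX_{u_i}Q,\qquad S_i=\tfrac3d\,Q^\dagger S_{u_i}Q^\dagger.$$
Each $S_{u_j}$ has its range in that of $Q$, so $\operatorname{Tr}(X_iS_j)=\operatorname{Tr}(X_{u_i}S_{u_j})$. The values in (B.1) are at most $3$, which gives $\operatorname{Tr}X_i\le d$. The average of $\operatorname{Tr}S_i$ is at most $3$. We keep only the indices with $\operatorname{Tr}S_i\le6$, and there are at least $N/2$ of them.

**Step 3.** Put $Y_i=X_i+\varepsilon I$ and $\Omega_i=\{Y:Y_i\preceq Y\preceq4Y_i\}$. These sets are pairwise disjoint. Indeed, a common point of $\Omega_i$ and $\Omega_j$ with $i\ne j$ would give $Y_j\preceq4Y_i$, and hence
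$$32\varepsilon\le\operatorname{Tr}(Y_jS_i)\le4\operatorname{Tr}(Y_iS_i)\le28\varepsilon.$$
All of them lie in $\Omega=\{Y:Y\succeq\varepsilon I,\ \operatorname{Tr}Y\le8d\}$.

We measure these sets by $d\mu=(\det Y)^{-(d+1)/2}dY$. This measure is invariant under congruences. On orthogonally invariant sets it is given, in terms of the eigenvalues $y_1>\dots>y_d>0$, by the density
$$c_d\prod_{i<j}(y_i-y_j)\prod_iy_i^{-(d+1)/2},\tag{B.2}$$
where $c_d>0$ depends only on $d$; see [13, Chapters 2 and 3].

**Step 4.** By invariance, $\mu(\Omega_i)=\mu\{I\preceq Y\preceq4I\}$. Restrict (B.2) to the box
$$1+\tfrac3d(d-j)\le y_j\le1+\tfrac3d\big(d-j+\tfrac12\big),\qquad j=1,\dots,d.$$
The box has volume at least $d^{-d}\ge e^{-d^2/2}$. On it, $y_j-y_l\ge(l-j)/d$ for $j<l$. Since $l!/d^l\ge d!/d^d\ge e^{-d}$ for $l\le d$, we obtain
$$\prod_{j<l}(y_j-y_l)\ge\prod_{l=1}^{d-1}\frac{l!}{d^l}\ge e^{-d^2}.$$
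The last product in (B.2) is at least $4^{-d^2}$. Therefore
$$\mu(\Omega_i)\ge c_d\,e^{-2.9d^2}.\tag{B.3}$$

**Step 5.** On $\Omega$ we have $\varepsilon\le y_i\le8d/i$. The density (B.2) is at most $c_d\prod_iy_i^{\alpha_i-1}$, where $\alpha_i=(d+1)/2-i$. We integrate each variable separately:

- If $\alpha_i>0$, the integral is at most $(8d/i)^{\alpha_i}/\alpha_i$.
- If $\alpha_i<0$, it is at most $\varepsilon^{-|\alpha_i|}/|\alpha_i|$.
- If $\alpha_i=0$, which happens for at most one $i$, it is at most $\log(16/\varepsilon)$.

The negative $\alpha_i$ sum to $-\kappa/2$, and $\prod_{\alpha_i\ne0}|\alpha_i|^{-1}\le4$. With $p=\lfloor d/2\rfloor$,
$$\prod_{i\le p}\Big(\frac{8d}i\Big)^{\alpha_i}\le\Big(\frac{8^pd^p}{p!}\Big)^{d/2}\le\big(8^{d/2}e^d\big)^{d/2}\le e^{1.1d^2}.$$
Since $1\le\log(16/\varepsilon)\le3\varepsilon^{-1/4}$, it follows that
$$\mu(\Omega)\le12\,c_d\,e^{1.1d^2}\varepsilon^{-\kappa/2-1/4}.\tag{B.4}$$

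**Step 6.** Disjointness, (B.3) and (B.4) give
$$(8\sqrt\varepsilon)^{-(n-1)}\le N/2\le12\,e^{4d^2}\varepsilon^{-\kappa/2-1/4}.$$
Let $E=n-1-\kappa$. If $E\le0$, the theorem holds. Otherwise $E\ge1$, and using $n\le d^2$ and $d\ge2$ we get
$$\frac E4\log\frac1\varepsilon\le\Big(\frac E2-\frac14\Big)\log\frac1\varepsilon\le4d^2+(n-1)\log8+\log12\le7d^2.$$
This proves the theorem. $\square$
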